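# A SHORT PROOF OF THE EQUIVALENCE OF WEAK SHARPNESS AND LINEAR REGULARITY FOR A CLASS OF VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a solvable variational inequality over a polyhedral set, with a continuous pseudo-monotone mapping and a dual gap function that is differentiable at the solutions. A theorem of Zhou, Xiu, Wu and Luo states that weak sharpness, minimum principle sufficiency and the global error bound are then equivalent, and that under the Slater condition they are also equivalent to linear regularity. We give a short, self-contained proof by comparing each property with a single error bound for an affine function. No subdifferential calculus and no earlier error bound theorem is used. The argument also gives the exact relation between the best error bound constant and the best modulus of linear regularity.

**Key words:** *variational inequality, dual gap function, weak sharpness, minimum principle sufficiency, linear regularity*

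**Mathematics Subject Classification:** *49J40, 90C33*

## 1 Introduction

Given a nonempty closed convex set $X\subseteq\mathbb R^n$ and a mapping $F:\mathbb R^n\to\mathbb R^n$, the *variational inequality problem* (VIP) asks for a point $x^*\in X$ with

$$\langle F(x^*),x-x^*\rangle\ge 0,\quad \forall x\in X. \tag{1.1}$$

Our standing assumptions are that the set $X^*$ of such points is nonempty and that $F$ is continuous and pseudo-monotone on $X$. The *dual gap function* and its zero sublevel set are

$$G(x):=\sup_{y\in X}\langle F(y),x-y\rangle,\qquad L:=\mathrm{lev}_{\le0}G=\{x\in\mathbb R^n\mid G(x)\le 0\}.$$

For convex programs, minimum principle sufficiency (MPS) was studied by Ferris and Mangasarian [5], and weak sharp minima by Burke and Ferris [4]. Marcotte and Zhu [9] related the corresponding properties of the VIP to an error bound for $G$, assuming that $X$ is compact and $F$ is pseudo-monotone$^+$. These assumptions were relaxed in [11, 12, 13]. Zhou, Xiu, Wu and Luo [14, Theorem 4.10] then added linear regularity of the pair $\{X,L\}$ to the list of equivalent properties, for $X$ polyhedral, $G$ differentiable on $X^*$ and $\inf G<0$. They regard this addition as their principal new result.

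The proof in [14] is the only proof of the complete theorem known to us. It quotes the equivalence of the first three properties from [13]. To treat the fourth, it converts both the error bound and linear regularity into inclusions between dual objects, by a theorem of Burke and Deng [2]. It then compares the inclusions using the subdifferential sum rule, the subdifferential of a distance function, and a computation of the normal cone to $L$ along the lines of [3].

We prove the whole theorem, including the part quoted from [13], without these tools. Fix a solution $x^*$ and let $\ell(x)=\langle F(x^*),x-x^*\rangle$. Both $G$ and $\|F(x^*)\|\operatorname{dist}(\cdot,L)$ lie above $\ell$, and both agree with $\ell$ to first order along feasible segments issuing from $X^*$. The three functions therefore satisfy the same error bounds, with the same constants. What remains is an elementary statement about an affine function on a polyhedron.

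Several ingredients come from earlier work. Linearization at a solution is the idea behind [5], and testing an error bound along normals to the solution set goes back at least to [4]. The scalar form (4.1) of weak sharpness appears in [9]. The closest antecedent of our use of $\ell$ is due to Al-Homidan, Ansari and Nguyen [1, Theorem 3.1], who characterize weak sharpness by what amounts to (3.4) below when $F$ is continuous and pseudo-monotone$^+$. Our polyhedral step is in substance the weak sharpness of linear programs [6, 8], and we prove it by the familiar device of active sets and compactness. The contribution here is the direct treatment of linear regularity in Theorem 3.2 and the resulting short proof of all the equivalences. None of the results just cited is assumed.

Section 2 collects the definitions. Section 3 compares the three error bounds on an arbitrary closed convex set, Section 4 proves the theorem, and Section 5 concludes.

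We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, and $A^\circ=\{v\mid\langle v,a\rangle\le0,\ \forall a\in A\}$ for the polar of a set $A$. If $A$ is closed and convex and $p\in A$, the cones of feasible, tangent and normal directions are

$$D_A(p)=\{w\mid p+tw\in A\text{ for all small }t>0\},\qquad T_A(p)=\operatorname{cl}D_A(p),\qquad N_A(p)=D_A(p)^\circ .$$

We use the projection theorem in the following form: every $x\in\mathbb R^n$ has a unique nearest point in a nonempty closed convex set $A$, and $p\in A$ is that point if and only if $x-p\in N_A(p)$.

## 2 Preliminaries

*Pseudo-monotonicity* of $F$ on $X$ means that, for $x,y\in X$,

$$\langle F(x),y-x\rangle\ge0\ \Longrightarrow\ \langle F(y),y-x\rangle\ge0 .$$

For $p\in X^*$, put

$$K(p):=T_X(p)\cap N_{X^*}(p),\qquad \Gamma(p):=\arg\max_{y\in X}\langle F(p),p-y\rangle .$$

The four properties are defined as in [14].

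- The set $X^*$ is *weakly sharp* if $-F(x^*)\in\operatorname{int}\bigcap_{p\in X^*}K(p)^\circ$ for every $x^*\in X^*$.
- The *MPS property* holds if $\Gamma(p)=X^*$ for every $p\in X^*$.
- The function $G$ has a *global error bound* on $X$ if, for some $\alpha>0$, we have $G(x)\ge\alpha\operatorname{dist}(x,X^*)$ for all $x\in X$.
- The pair $\{X,L\}$ is *linearly regular over* $X$ if, for some $\beta>0$, we have $\max\{\operatorname{dist}(x,X),\operatorname{dist}(x,L)\}\ge\beta\operatorname{dist}(x,X\cap L)$ for all $x\in X$.

We recall Minty's lemma [10], in its pseudo-monotone form [7], with the usual proof.

**Lemma 2.1.** *The function $G$ vanishes on $X^*$, and $X^*=X\cap L$. In particular, $X^*$ is closed and convex.*

*Proof.* If $p\in X^*$, pseudo-monotonicity gives $\langle F(y),p-y\rangle\le0$ for all $y\in X$, with equality at $y=p$. Hence $G(p)=0$.

Conversely, let $p\in X\cap L$ and $x\in X$. Taking $y=p+t(x-p)$ in the definition of $G(p)$ gives $\langle F(p+t(x-p)),x-p\rangle\ge0$ for $0<t\le1$. Letting $t\downarrow0$ shows that $p\in X^*$. Finally, $L$ is closed and convex because $G$ is a supremum of affine functions. □

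Linear regularity over $X$ thus means that, for some $\beta>0$,

$$\operatorname{dist}(x,L)\ge\beta\operatorname{dist}(x,X^*),\quad\forall x\in X. \tag{2.1}$$

Next, let $x\in X$, let $p$ be its projection onto $X^*$, and let $w=x-p$. Since $X$ is convex and $N_{X^*}(p)$ is a cone, the projection theorem gives

$$w\in K(p),\qquad p+tw\in X,\qquad \operatorname{dist}(p+tw,X^*)=t\|w\|\qquad(0\le t\le1). \tag{2.2}$$

## 3 Linearization

In this section $X$ need not be polyhedral.

### 3.1 An affine minorant

Fix $x^*\in X^*$ and set

$$F^*:=F(x^*),\qquad \ell(x):=\langle F^*,x-x^*\rangle .$$

By (1.1) and the definition of $G$,

$$\ell\ge0\ \text{ on }X,\qquad \ell\le G\ \text{ on }\mathbb R^n. \tag{3.1}$$

The constancy of $F$ on $X^*$ in the next lemma is known from [12, 13].

**Lemma 3.1.** *Suppose that $G$ is differentiable on $X^*$, and let $p\in X^*$. Then $F(p)=F^*$, $\ell(x)=\langle F^*,x-p\rangle$ for all $x$, and*

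$$G(p+tu)=t\langle F^*,u\rangle+o(t)\quad\text{as }t\downarrow0,\quad\forall u\in\mathbb R^n, \tag{3.2}$$

$$X^*\subseteq\Gamma(p)=\{x\in X\mid \ell(x)=0\}. \tag{3.3}$$

*Proof.* We have $0\le\ell(p)\le G(p)=0$. So $\ell$ vanishes on $X^*$, and $\ell(x)=\langle F^*,x-p\rangle$. The nonnegative function $G-\ell$ vanishes at $p$, hence so does its gradient. Thus $\nabla G(p)=F(x^*)$, which gives (3.2).

The solution $x^*$ was arbitrary, so also $\nabla G(p)=F(p)$, and therefore $F(p)=F^*$. Consequently $\Gamma(p)$ is the set of minimizers of $\ell$ on $X$, which gives (3.3). □

### 3.2 Three error bounds

**Theorem 3.2.** *Suppose that $G$ is differentiable on $X^*$. For each $\alpha>0$, the following three conditions are equivalent:*

$$\ell(x)\ge\alpha\operatorname{dist}(x,X^*),\quad\forall x\in X; \tag{3.4}$$

$$G(x)\ge\alpha\operatorname{dist}(x,X^*),\quad\forall x\in X; \tag{3.5}$$

$$\|F^*\|\operatorname{dist}(x,L)\ge\alpha\operatorname{dist}(x,X^*),\quad\forall x\in X. \tag{3.6}$$

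*Proof.* Since $\ell\le G$, (3.4) implies (3.5). It also implies (3.6), because every $z\in L$ has $\ell(z)\le0$, so that

$$\ell(x)\le\ell(x)-\ell(z)\le\|F^*\|\,\|x-z\|.$$

For the converses, fix $x\in X$ and take $p,w$ as in (2.2). Then $\ell(x)=\langle F^*,w\rangle$, and we must show that $\alpha\|w\|\le\ell(x)$.

Assume (3.5). Applying it at $p+tw$ and using (3.2), we get

$$\alpha t\|w\|\le G(p+tw)=t\,\ell(x)+o(t).$$

Divide by $t$ and let $t\downarrow0$.

Assume (3.6). If $F^*=0$, this is the same inequality as (3.4). Otherwise take any $s>\ell(x)\ge 0$ and put $v=sF^*/\|F^*\|^2$. By (3.2),

$$G(p+tw-tv)=t(\ell(x)-s)+o(t)<0$$

for small $t>0$. For such $t$ the point $p+tw-tv$ lies in $L$, and (3.6) at $p+tw$ yields

$$\alpha t\|w\|\le\|F^*\|\operatorname{dist}(p+tw,L)\le t\|F^*\|\,\|v\|=ts .$$

Divide by $t$ and let $s\downarrow\ell(x)$. □

## 4 Solution Properties

We can now prove [14, Theorem 4.10].

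**Theorem 4.1.** *Assume that $X$ is polyhedral, $F$ is continuous and pseudo-monotone on $X$, and $G$ is differentiable at each point of the nonempty set $X^*$. Then these conditions are equivalent:*

(a) *the solution set $X^*$ is weakly sharp;*

(b) *the MPS property holds;*

(c) *$G$ admits a global error bound on $X$.*

*If in addition $G(x_0)<0$ for some $x_0\in\mathbb R^n$ (the Slater condition), each of them is equivalent to*

(d) *linear regularity of $\{X,\mathrm{lev}_{\le0}G\}$ over $X$.*

*Proof.* Let (e) be the statement that (3.4) holds for some $\alpha>0$. Theorem 3.2 gives (c) ⇔ (e). Under the Slater condition, $\ell(x_0)\le G(x_0)<0$, so $F^*\ne0$. Then (2.1) is (3.6) with $\alpha=\beta\|F^*\|$, and Theorem 3.2 gives (d) ⇔ (e).

It remains to prove (a) ⇒ (e) ⇒ (b) ⇒ (a). Since $F=F^*$ on $X^*$, (a) says that, for some $\alpha>0$, the ball $-F^*+\alpha\mathbb B$ lies in every $K(p)^\circ$. The maximum of $\langle\cdot,w\rangle$ on this ball is $-\langle F^*,w\rangle+\alpha\|w\|$. Hence (a) holds if and only if, for some $\alpha>0$,

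$$\langle F^*,w\rangle\ge\alpha\|w\|,\quad\forall p\in X^*,\ \forall w\in K(p). \tag{4.1}$$

(a) ⇒ (e). Given $x\in X$, take $p,w$ as in (2.2). By (4.1),

$$\ell(x)=\langle F^*,w\rangle\ge\alpha\|w\|=\alpha\operatorname{dist}(x,X^*).$$

(e) ⇒ (b). By (3.4), every zero of $\ell$ in $X$ lies in the closed set $X^*$. So the inclusion in (3.3) is an equality.

(b) ⇒ (a). Write $X=\{x\mid\langle a_i,x\rangle\le b_i,\ i=1,\dots,m\}$. By (b) and (3.3), $X^*=\{x\in X\mid\ell(x)=0\}$. For $p\in X^*$ with active set $I(p)=\{i\mid\langle a_i,p\rangle=b_i\}$, we therefore have

$$D_X(p)=\{w\mid\langle a_i,w\rangle\le0,\ \forall i\in I(p)\},\qquad D_{X^*}(p)=\{w\in D_X(p)\mid\langle F^*,w\rangle=0\}.$$

The first cone is closed, so $K(p)=D_X(p)\cap D_{X^*}(p)^\circ$ is a closed cone that depends only on $I(p)$. There are finitely many active sets. Hence the set $S$ of unit vectors in $\bigcup_{p\in X^*}K(p)$ is compact.

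Every $w\in K(p)$ is a feasible direction at the solution $p$, so $\langle F^*,w\rangle\ge0$. Equality forces $w\in D_{X^*}(p)\cap D_{X^*}(p)^\circ=\{0\}$. Thus $\langle F^*,\cdot\rangle$ is positive on the compact set $S$, and so it has a lower bound $\alpha>0$ there (any $\alpha>0$ will do if $S$ is empty). By homogeneity, (4.1) holds. □

Because Theorem 3.2 preserves $\alpha$, it also relates the best constants in (c) and (d).

**Corollary 4.2.** *Under the standing assumptions, with $X$ not necessarily polyhedral, suppose that $G$ is differentiable on $X^*$ and $X\ne X^*$. Then*

$$\inf_{x\in X\setminus X^*}\frac{G(x)}{\operatorname{dist}(x,X^*)}=\|F^*\|\inf_{x\in X\setminus X^*}\frac{\operatorname{dist}(x,L)}{\operatorname{dist}(x,X^*)} .$$

*Proof.* Both sides are nonnegative. By Theorem 3.2, a number $\alpha>0$ is at most the left side if and only if it is at most the right side. □

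**Remark 4.3.** The Slater condition is not needed for (c) ⇒ (d). The proof above uses only $F^*\neq0$, and if $F^*=0$, then (3.4) forces $X=X^*$, so (d) is trivial. It cannot be omitted from (d) ⇒ (c). For $X=\mathbb R$ and $F(x)=x$, we have $G(x)=x^2/4$ and $L=X^*=\{0\}$, so (d) holds while (c) fails.

## 5 Conclusion

Under the hypotheses of Theorem 4.1, weak sharpness, the MPS property, the global error bound and, given the Slater condition, linear regularity all say that $\ell$ is bounded below on $X$ by a positive multiple of the distance to $X^*$. The proof needs only projections, a first-order expansion of $G$ and compactness of the unit sphere. Polyhedrality enters only in (b) ⇒ (a), and the Slater condition serves only to ensure that $F^*\ne0$.

## References

[1] S. Al-Homidan, Q.H. Ansari and L.V. Nguyen, Finite convergence analysis and weak sharp solutions for variational inequalities, *Optim. Lett.* 11 (2017) 1647–1662; arXiv:1705.03271.

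[2] J.V. Burke and S. Deng, Weak sharp minima revisited, part I: basic theory, *Control and Cybernetics* 31 (2002) 439–469.

[3] J.V. Burke and S. Deng, Weak sharp minima revisited, part II: application to linear regularity and error bounds, *Math. Programming* 104 (2005) 235–261.

[4] J.V. Burke and M.C. Ferris, Weak sharp minima in mathematical programming, *SIAM J. Control Optim.* 31 (1993) 1340–1359.

[5] M.C. Ferris and O.L. Mangasarian, Minimum principle sufficiency, *Math. Programming* 57 (1992) 1–14.

[6] A.J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* 49 (1952) 263–265.

[7] S. Karamardian, Complementarity problems over cones with monotone and pseudomonotone maps, *J. Optim. Theory Appl.* 18 (1976) 445–454.

[8] O.L. Mangasarian and R.R. Meyer, Nonlinear perturbation of linear programs, *SIAM J. Control Optim.* 17 (1979) 745–752.

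[9] P. Marcotte and D. Zhu, Weak sharp solutions of variational inequalities, *SIAM J. Optim.* 9 (1998) 179–189.

[10] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* 29 (1962) 341–346.

[11] Z.L. Wu and S.Y. Wu, Weak sharp solutions of variational inequalities in Hilbert spaces, *SIAM J. Optim.* 14 (2004) 1011–1027.

[12] Z.L. Wu and S.Y. Wu, Gâteaux differentiability of the dual gap function of a variational inequality, *Eur. J. Oper. Res.* 190 (2008) 328–344.

[13] J.Z. Zhang, C.Y. Wang and N.H. Xiu, The dual gap function for variational inequalities, *Appl. Math. Optim.* 48 (2003) 129–148.

[14] J. Zhou, N. Xiu, S. Wu and Z. Luo, Subderivative and subdifferential of dual gap functions in variational inequalities, *Pac. J. Optim.* 11 (2015) 177–193.
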